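# On the convergence rates along the trajectories of Newton-like inertial dynamics with Yosida and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, we consider the Newton-like inertial system with damping $\alpha/t^q$, Yosida parameter $\lambda t^{2q}$ and Tikhonov parameter $a/t^p$, where $a\ge0$ and $p>2q$, under the usual stability condition on $\lambda$. Its known fast rates involve the growing Yosida parameter or an auxiliary proximal point. We ask how fast the trajectory itself solves the original problem, and show that the answer changes abruptly at four times the stability bound.

Let $f$ be convex, Lipschitz continuous on bounded sets and have a minimizer. For $q=1$ and $a=0$, the rate $f(x(t))-\min f=o(t^{-2})$ is guaranteed exactly when $\alpha>5$ and $\frac4{(\alpha-1)^2}\le\lambda<\frac1{2(\alpha-3)}$. For $\lambda<\frac4{(\alpha-1)^2}$, any prescribed rate fails for a generic function in a class of $C^{1,1}$ convex functions of one variable. For $q<1$ and $a=0$, the optimal exponent jumps from $1-q$ to $1+q$ at $\lambda\alpha^2=4$. The Tikhonov term creates a bias, which a scalar normalization removes. For $q<1$ we find the optimal exponents with and without this normalization, for the function values and, if $p\ne q+1$, for the residual of a general maximally monotone operator with a zero.

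**Key Words.** monotone inclusion, vanishing damping, Yosida regularization, Tikhonov regularization, critical damping, optimal convergence rates

**AMS subject classification.** 34G25, 37N40, 47H05, 65K10, 90C25.

## 1 Introduction

### 1.1 The dynamical system and the main results

Let $\mathcal H$ be a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ a maximally monotone operator with $S:=A^{-1}(0)\ne\emptyset$. Write $J_{\mu A}=(\mathrm{Id}+\mu A)^{-1}$ and $A_\mu=\frac1\mu(\mathrm{Id}-J_{\mu A})$. Boţ, Csetnek and László [7] approach $S$ by means of the system

$$\ddot x(t)+\frac\alpha{t^q}\dot x(t)+\beta\frac d{dt}A_{\lambda(t)}(x(t))+A_{\lambda(t)}(x(t))+\epsilon(t)x(t)=0,\qquad t\ge t_0>0.\tag{1}$$

The following conditions are in force throughout.

**General assumption:**

- $0<q\le1$, $\beta\ge0$, $\lambda(t)=\lambda t^{2q}$ and $\epsilon(t)=at^{-p}$, with $a\ge0$ and $p>2q$. If $a=0$, we put $p:=+\infty$.
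- $\gamma>0$ and $\lambda\gamma^2>1$, where $\gamma:=\alpha$ if $q<1$ and $\gamma:=\alpha-1$ if $q=1$.

Under further conditions on $\epsilon$, it is proved in [7] that $\|A_{\lambda(t)}(x(t))\|=o(t^{-2q})$ and, for $A=\partial f$, that $f(\operatorname{prox}_{\lambda(t)f}x(t))-\min f=o(t^{-2q})$. Since $A_{\lambda(t)}$ is $1/\lambda(t)$-Lipschitz continuous, both estimates hold for every curve that converges strongly to a point of $S$, however slowly. This raises the question: *how fast does $x(t)$ itself solve the problem?*

For an operator we use the residual $\|A_1(x)\|=\|x-J_Ax\|$, which is comparable to $\|Ax\|$ when $A$ is Lipschitz continuous. For $A=\partial f$ we use $f(x)-\min f$. We call $f:\mathcal H\to\mathbb R$ *admissible* if it is convex, Lipschitz continuous on bounded sets and has a minimizer.

The Tikhonov term shrinks the trajectory by a factor that can be computed in advance. Let $m$ solve the scalar linear equation

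$$\ddot m+\frac\alpha{t^q}\dot m+\beta\frac d{dt}\frac{m-1}{\lambda(t)}+\frac{m-1}{\lambda(t)}+\epsilon(t)m=0,\qquad m(t_0)=1,\quad\dot m(t_0)=0.\tag{2}$$

We will see that $m(t)\to1$, so the *normalized trajectory*
$$\hat x(t):=x(t)/m(t)$$
is defined for large $t$. **If $a=0$, then $\hat x=x$.** Below, $\psi$ denotes an arbitrary positive function with $\psi(t)\to0$ as $t\to+\infty$.

Let $\mathcal F$ be the set of convex $C^1$ functions $f:\mathbb R\to\mathbb R$ such that $f(0)=0$, $\nabla f$ is bounded and $1$-Lipschitz continuous, and $\nabla f(-1)<0<\nabla f(1)$. With the distance $\|\nabla f_1-\nabla f_2\|_\infty$, it is an open subset of a complete metric space, hence a Baire space.

**Theorem 1.** *Let the general assumption hold with $q=1$.*

*(i) The estimate $f(\hat x(t))-\min f=o(t^{-2})$ holds for all admissible functions and all trajectories if and only if*
$$\alpha>5\quad\text{and}\quad\frac4{(\alpha-1)^2}\le\lambda<\frac1{2(\alpha-3)}.\tag{3}$$
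*In this case also $\|A_1(\hat x(t))\|=o(t^{-1})$ for every maximally monotone operator with a zero.*

*(ii) Let $\lambda<\frac4{(\alpha-1)^2}$, and fix $\psi$ and Cauchy data in $\mathbb R^2$. For all $f$ in a dense $G_\delta$ subset of $\mathcal F$,*
$$\limsup_{t\to+\infty}\frac{f(x(t))-\min f}{\psi(t)}=+\infty.$$
*The same holds with $\hat x$ in place of $x$, and with the residual in place of $f-\min f$.*

**Theorem 2.** *Let the general assumption hold with $q<1$. Let $f$ be admissible, or let $A$ be maximally monotone with a zero. Along every trajectory, the following quantities are $\mathcal O(t^{-\theta})$, with $\theta$ given by the table.*

| Quantity | $1<\lambda\alpha^2<4$ | $\lambda\alpha^2\ge4$ |
|---|---|---|
| $f(\hat x(t))-\min f$ | $\min(p,1-q)$ | $\min(p,1+q)$ |
| $\Vert A_1(\hat x(t))\Vert$, for $p>q+1$ | $(1-q)/2$ | $(1+q)/2$ |
| $\Vert A_1(\hat x(t))\Vert$, for $p<q+1$ | $\min(p,1-q)$ | $\min(p,1)$ |

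*For $x$ in place of $\hat x$, the exponent $\theta$ is replaced by $\min(\theta,p-2q)$.*

*All these estimates are optimal. For every choice of the parameters and of $\psi$, there are a Lipschitz continuous admissible function on $\ell^2$, respectively a maximally monotone operator on $\ell^2$ with a zero, and a trajectory for which the estimate cannot be improved by the factor $\psi(t)$.*

Thus, without Tikhonov term, increasing $q$ improves the guaranteed rate above the threshold and worsens it below.

Suppose now that $q<1$, $a>0$ and $\max\big((\operatorname{sgn}\beta)(1-q),\frac{3q+1}2\big)<p<q+1$. By [7, Corollary 9], $x(t)$ converges strongly to the zero of minimum norm, and hence so does $\hat x(t)$. By Theorem 2, the optimal exponent for $f(x(t))-\min f$ is only $p-2q<1-q$. If $\lambda\alpha^2\ge4$, dividing by $m(t)$ raises it to $p$, which can be arbitrarily close to $2$.

Two cases are not settled here. For $q<1$ and $p=q+1$, the residual bounds in the second row hold, but we do not claim that they are optimal. For $q=1$ and $\lambda\gamma^2\ge4$, we do not determine the exact rates outside (3).

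### 1.2 Related works

The growing Yosida parameter was introduced by Attouch and Peypouquet [5] for $q=1$ and $\beta=a=0$. General damping functions were treated in [2], and the Newton-like term was added in [3]. The condition $\lambda\gamma^2>1$ appears for constant coefficients in [4]. The value estimates in this line of research concern the Moreau envelope or the proximal point; see also [8, 11] and the recent paper [14].

Marcavillaca and Roldán [15] obtain rates for the distance from the trajectory to its limit when $\beta=a=0$, assuming metric subregularity. We assume no error bound. For smoothing parameters that tend to zero, rates for $f(x(t))$ are proved in [16]. To our knowledge, the role of $\lambda\gamma^2=4$ for (1) has not been observed before.

The closest idea is that of Attouch, Boţ and Nguyen [1]. They represent the trajectory of a system with implicit Hessian damping as an average of a rescaled gradient flow, and apply Jensen's inequality. We represent the trajectory of (1) as an integral of its own past resolvent points. The kernel is asymptotically that of a damped oscillator. If $\lambda\gamma^2\ge4$, the limiting kernel is nonnegative and Jensen's inequality applies. Otherwise it changes sign, and the trajectory can overshoot.

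Some other ingredients have known antecedents. The energy in Lemma 3 is of the type used in [3, 7, 15]. Proposition 4 contains inertial counterparts of the proximal point rates of Brézis and Lions [9] and Güler [13]. Lemma A.1 is a form of the transportation formula of [10]. Slow rotations are known worst cases for the proximal point algorithm [12], and we use them in one of our constructions.

## 2 Fast convergence rates along the trajectory

In this section we estimate the resolvent points and then transfer the estimates to the trajectory.

Put $s=t^{1-q}/(1-q)$ if $q<1$ and $s=\ln t$ if $q=1$, with initial value $s_0$. A prime denotes $\frac d{ds}=t^q\frac d{dt}$. We use the same letter for a function of $t$ and of $s$, and $c,C$ denote positive constants that may change from line to line. Set
$$\Lambda=\lambda(t),\quad y=J_{\Lambda A}x,\quad u=x-y,\quad v=u/\Lambda\in Ay,\quad w=t^q(\dot x+\beta v),$$
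$$k=1/\lambda,\quad k_1=k\beta t^{-q},\quad k_2=k-\alpha k_1,\quad\delta=qt^{q-1},\quad g=\alpha-\delta,\quad\eta=t^{2q}\epsilon(t).$$
Then $\Lambda'=2\delta\Lambda$, and (1) becomes
$$x'=w-k_1u,\qquad w'=-gw-k_2u-\eta x.\tag{4}$$

By a trajectory we mean the first component of a $C^1$ solution of (4). The right-hand side is continuous, and globally Lipschitz continuous in $(x,w)$. Hence data at any time determine a unique solution on $[s_0,+\infty)$, whether or not $A$ has a zero.

We have $(k_1,k_2,g,\eta)\to(0,k,\gamma,0)$. If $q=1$, then $g=\gamma$ and this convergence is exponential in $s$. If $q<1$, then
$$\delta,\ k_1',\ k_2'=\mathcal O(1/s),\qquad g'=-\delta'=\mathcal O(s^{-2}),\qquad\eta'=\mathcal O(\eta/s).\tag{5}$$

**Lemma 3.** *Let $X,W$ be locally absolutely continuous and satisfy, almost everywhere,*
$$X'=W-k_1U+F_1,\qquad W'=-gW-k_2U-\eta X+F_2,\qquad\langle X-U,U\rangle\ge0.$$
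*There is $s_1$, depending only on the parameters, such that for $s\ge s_1$ the energy*
$$Q=\tfrac{\gamma g}4\|X\|^2+\tfrac\gamma2\langle X,W\rangle+\tfrac12\|W\|^2$$
*is uniformly equivalent to $\|X\|^2+\|W\|^2$, and*
$$Q'\le-c\big(\|W\|^2+\langle X,U\rangle+\eta Q\big)+Cs^{-2}Q+C\sqrt Q\,\big(\|F_1\|+\|F_2\|\big).\tag{6}$$

*Proof.* The equivalence follows from $g\to\gamma$. The forces $F_1,F_2$ contribute the last term of (6). The remaining part of $Q'$ equals
$$-\big(g-\tfrac\gamma2\big)\|W\|^2-\big(k_2+\tfrac\gamma2k_1\big)\langle U,W\rangle-\tfrac\gamma2(k_2+gk_1)\langle X,U\rangle-\tfrac{\gamma\eta}2\|X\|^2-\eta\langle X,W\rangle+\tfrac{\gamma g'}4\|X\|^2.$$
We have $\|U\|^2\le\langle X,U\rangle$, and the form $\frac\gamma2\xi_1^2-k\xi_1\xi_2+\frac{\gamma k}2\xi_2^2$ is positive definite because $k<\gamma^2$. So the first three terms are at most $-c(\|W\|^2+\langle X,U\rangle)$ for large $s$. The next two are at most $-\frac{\gamma\eta}4\|X\|^2+\frac\eta\gamma\|W\|^2$. Since $\eta\to0$, (6) follows. ∎

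**Proposition 4.** *Along every trajectory, $x,w,y,u$ are bounded. Moreover:*

*(i) If $q=1$, then $\|v\|=o(t^{-2})$.*

*(ii) Let $q<1$. Put $\nu(s)=1/s$ if $p<q+1$ or $A$ is a subdifferential, and $\nu(s)=s^{-1/2}$ otherwise. Then*
$$\|y'\|+\Lambda\|v'\|=\mathcal O(\nu)\ \text{ almost everywhere},\qquad\|u\|=\mathcal O(\nu+\eta).$$
*If $A=\partial f$ with $f$ proper, convex and lower semicontinuous, then also $f(y)-\min f=\mathcal O(t^{-\min(p,q+1)})$.*

*Proof.* **Boundedness.** Fix $z\in S$. Apply Lemma 3 to $(X,W,U)=(x-z,w,u)$, with $F_1=0$ and $F_2=-\eta z$. The corresponding energy $Q_0$ satisfies, for some $C_1>0$,
$$Q_0'\le-c\big(\|w\|^2+\langle x-z,u\rangle\big)-c\eta(Q_0-C_1)+Cs^{-2}Q_0.\tag{7}$$
Whenever $Q_0\ge C_1$, this gives $Q_0'\le Cs^{-2}Q_0$. Hence $Q_0$ is bounded, and so are $x,w,y,u$.

The functions $y$ and $v$ are locally Lipschitz continuous, and monotonicity gives $\langle y',v'\rangle\ge0$. From now on let
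$$X=x'-2\delta u,\qquad U=u'-2\delta u=\Lambda v',\qquad W=w'.$$
Since $X=y'+U$,
$$\langle X-U,U\rangle\ge0,\qquad\|y'\|\le\|X\|,\qquad\|U\|\le\|X\|.\tag{8}$$
In particular, $\|u'\|\le C(\|w\|+\|u\|)$.

**Case $q=1$.** Here $\eta$ is integrable, so (7) gives $\int\|u\|^2ds<+\infty$. As $u'$ is bounded, $u\to0$. This proves (i).

**The differentiated system for $q<1$.** Differentiate $X=w-(k_1+2\delta)u$ and $W=-gw-k_2u-\eta x$. By (5) and (8), the hypotheses of Lemma 3 hold with
$$\|F_1\|+\|F_2\|\le\frac Cs\big(\|w\|+\|u\|+\eta\big).$$
Denote the energy by $Q_1$. The matrix that sends $(w,u)$ to $(X,W+\eta x)$ has an invertible limit. Therefore, for large $s$,
$$\|w\|+\|u\|\le C\big(\sqrt{Q_1}+\eta\big),\qquad\sqrt{Q_1}\le C\big(\|w\|+\|u\|+\eta\big),\tag{9}$$
$$Q_1'\le-c\eta Q_1+\frac Cs\big(Q_1+\eta\sqrt{Q_1}\big).\tag{10}$$
By (8) and (9), the first two estimates in (ii) follow once $Q_1=\mathcal O(\nu^2)$.

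**Case $p<q+1$.** Now $s\eta\to+\infty$. By (10), $Z=s^2Q_1$ satisfies $Z'\le\eta(-cZ+C\sqrt Z)$ for large $s$, so it is bounded. If $A=\partial f$, then
$$f(y)-\min f\le\langle v,y-z\rangle=\mathcal O(\eta/\Lambda)=\mathcal O(t^{-p}).$$

**Case $p\ge q+1$.** Now $\eta=\mathcal O(1/s)$, and (7) gives
$$\int_{s/2}^s\big(\|w\|^2+\langle x-z,u\rangle\big)\le C.\tag{11}$$
We use a consequence of Gronwall's lemma: if $Z\ge0$ and $Z'\le CZ/s+Cs^{-j-1}$, then $Z(s)\le\frac Cs\int_{s/2}^sZ+Cs^{-j}$. Together with (9) and (10), it yields
$$Q_1(s)\le\frac Cs\int_{s/2}^s\big(\|w\|^2+\|u\|^2\big)+Cs^{-2}.\tag{12}$$
By (11), $Q_1=\mathcal O(1/s)$.

Finally, let $A=\partial f$, denote the Moreau envelope by $f_\Lambda$, and put
$$\varphi=\Lambda\big(f_\Lambda(x)-\min f\big)=\Lambda\big(f(y)-\min f\big)+\tfrac12\|u\|^2.$$
Convexity gives $\varphi\le\langle u,x-z\rangle$. Since $f_\Lambda$ is nonincreasing in $\Lambda$, we also have $\varphi'\le2\delta\varphi+\langle u,w\rangle$. Thus $V=\frac12\|w\|^2+k_2\varphi$ satisfies, for large $s$,
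$$V'\le-\tfrac\gamma2\|w\|^2+CV/s+Cs^{-2}.$$
By (11) and the same consequence of Gronwall's lemma, $V=\mathcal O(1/s)$. This gives $f(y)-\min f=\mathcal O(t^{-1-q})$ and $\int_{s/2}^s\|w\|^2=\mathcal O(1/s)$. Furthermore,
$$\langle w,u\rangle'\le-\tfrac k2\|u\|^2+C\|w\|^2+Cs^{-2},\qquad|\langle w,u\rangle|\le CV.$$
Hence $\int_{s/2}^s\|u\|^2=\mathcal O(1/s)$, and (12) gives $Q_1=\mathcal O(s^{-2})$. ∎

We now regard (4) as a linear system with input $y$:
$$\binom xw'=L(s)\binom xw+\binom{k_1}{k_2}y,\qquad L(s)=\begin{pmatrix}-k_1&1\\-k_2-\eta&-g\end{pmatrix}\longrightarrow L_\infty=\begin{pmatrix}0&1\\-k&-\gamma\end{pmatrix}.$$
Let $-r<0$ be the largest real part of a root of $z^2+\gamma z+k$. Let $\Phi(s,\sigma)$ be the transition matrix of $L$, and put $G(s,\sigma)=\Phi_{11}(s,\sigma)k_1(\sigma)+\Phi_{12}(s,\sigma)k_2(\sigma)$. Since $L\to L_\infty$, for every $0<\rho<r$,
$$\|\Phi(s,\sigma)\|+|G(s,\sigma)|\le C_\rho e^{-\rho(s-\sigma)},\qquad s\ge\sigma\ge s_0.\tag{13}$$
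Equation (2) corresponds to the input $y\equiv1$. Variation of constants therefore gives
$$\begin{aligned}x(s)&=\Phi_{11}(s,s_0)x(s_0)+\Phi_{12}(s,s_0)w(s_0)+\int_{s_0}^sG(s,\sigma)y(\sigma)\,d\sigma,\\ m(s)&=\Phi_{11}(s,s_0)+\int_{s_0}^sG(s,\sigma)\,d\sigma.\end{aligned}\tag{14}$$

As $s\to+\infty$, $G(s+\tau,s)$ converges locally uniformly to $G_\infty(\tau)=k(e^{\tau L_\infty})_{12}$. The Laplace transform of $G_\infty$ is $k/(z^2+\gamma z+k)$, so
$$\int_0^\infty G_\infty=1,\qquad\int_0^\infty\tau G_\infty(\tau)\,d\tau=\lambda\gamma.\tag{15}$$
The equation for $m-1$ gives $1-m(s)=\int_{s_0}^s\Phi_{12}(s,\sigma)\eta(\sigma)\,d\sigma$. Consequently,
$$m\to1,\qquad\text{and}\qquad1-m\sim\lambda\eta=a\lambda t^{2q-p}\ \text{ if }q<1,\ a>0.\tag{16}$$
Uniformly for bounded $z$ and bounded initial data, (14) implies
$$\hat x(s)-z=\frac1{m(s)}\int_{s_0}^sG(s,\sigma)\big(y(\sigma)-z\big)\,d\sigma+\mathcal O(e^{-\rho s}).\tag{17}$$

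**Lemma 5.** *Let $\lambda\gamma^2\ge4$. For large $s$ there is a probability measure $\mu_s$ on $[s_0,s]$, with density at most $C_\rho e^{-\rho(s-\sigma)}$ for every $0<\rho<r$, such that*
$$\hat x(s)=\int y\,d\mu_s+\mathcal O(t^{-j}).$$
*Here $j$ is arbitrary if $q<1$, and any $j<r$ is allowed if $q=1$.*

*Proof.* For a scalar solution $(\xi_1,\xi_2)$ of the homogeneous system, put $P=\xi_2+\frac\gamma2\xi_1$. Then
$$\xi_1'=P-\big(\tfrac\gamma2+k_1\big)\xi_1,\qquad P'=\Delta\xi_1-\big(g-\tfrac\gamma2\big)P,\tag{18}$$
where
$$\Delta=\tfrac{\gamma^2}4-k+\big(\alpha-\tfrac\gamma2\big)k_1-d\ge-d,\qquad d=\tfrac\gamma2(\gamma-g)+\eta.$$
The function $d$ is nonnegative and nonincreasing.

Start from $(k_1(\sigma),k_2(\sigma))$ at a large time $\sigma$, so that $\xi_1=G(\cdot,\sigma)$. Initially $P>0$ and $R:=\xi_1/P\in[0,1]$. While $P>0$,
$$R'=1-(\gamma-g+k_1)R-\Delta R^2.$$
Thus $R$ stays nonnegative, and $R'\le2$ whenever $d(\sigma)R^2\le1$. Moreover, $P$ cannot vanish while $R$ is bounded, since the solution is nonzero. It follows that
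$$G(s,\sigma)\ge0\quad\text{if }\sigma\text{ is large and }d(\sigma)\big(1+2(s-\sigma)\big)^2<1.$$

If $q<1$, then $d(\sigma)\le C\sigma^{-\kappa}$ for some $\kappa\in(0,1]$. For large $s$, the inequality $G(s,\sigma)<0$ then forces $s-\sigma\ge cs^{\kappa/2}$. If $q=1$, then $d$ vanishes or decays exponentially, and $G(s,\sigma)<0$ forces $\sigma\le C\ln s$. In both cases, (13) shows that the negative part of $G(s,\cdot)$ has integral $\mathcal O(t^{-j})$. Take for $\mu_s$ the normalized positive part, and use (14), (16) and the boundedness of $y$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* **Case $q=1$.** Condition (3) says precisely that $\lambda\gamma^2\ge4$ and $r>2$. Indeed, for real roots, $r>2$ means $\gamma>4$ and $4-2\gamma+k>0$.

Apply Lemma 5 with $\rho,j\in(2,r)$. Proposition 4 and dominated convergence give $\int\|v\|\,d\mu_s=o(t^{-2})$. Put $\bar y=\int y\,d\mu_s$. Since $f(y)-\min f\le C\|v\|$, Jensen's inequality gives $f(\bar y)-\min f=o(t^{-2})$. Lemma A.1 gives $\|A_1(\bar y)\|^2=o(t^{-2})$. Both estimates pass to $\hat x$ by Lipschitz continuity.

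**Case $q<1$.** For $\sigma\in[s/2,s]$, Proposition 4 gives
$$\|y(\sigma)-y(s)\|+\Lambda(s)\|v(\sigma)-v(s)\|\le C\nu(s)(s-\sigma).\tag{19}$$
The times $\sigma<s/2$ contribute $\mathcal O(e^{-\rho s/2})$ to all the integrals we use. So (17) with $z=y(s)$ shows that $\|\hat x-y\|=\mathcal O(\nu)$. Also, $\|A_1(y)\|\le\|v\|=\mathcal O(\epsilon+\nu/\Lambda)$. Together with the estimate for $f(y)$, this proves the first column of the table.

If $\lambda\alpha^2\ge4$, Lemma 5 and Jensen's inequality give $f(\hat x)-\min f=\mathcal O(t^{-\min(p,q+1)})$. By (19), the integral in Lemma A.1, taken with respect to $\mu_s$, is $\mathcal O(\nu^2/\Lambda)$. Hence
$$\|A_1(\hat x)\|=\mathcal O(\epsilon+t^{-q}\nu),$$
which proves the second column. The estimates for $x$ follow from (16). ∎

## 3 Slow convergence for the damping $\alpha/t$

In this section $q=1$. We show that, below the threshold, a very small tilt of a function with a flat bottom causes a late overshoot whose size does not tend to zero with the tilt.

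*Proof of Theorem 1(ii).* Let $\mathcal O_j$ be the set of $f\in\mathcal F$ for which there is $t>j$ with $m(t)>0$ and
$$\min\big(f(x(t)),f(\hat x(t))\big)-\min f>j\psi(t).$$
Since $|\operatorname{prox}_{\Lambda f_1}-\operatorname{prox}_{\Lambda f_2}|\le\Lambda\|\nabla f_1-\nabla f_2\|_\infty$, the trajectory depends continuously on $f$ on bounded time intervals. So does $\min f$, because the minimizers lie in $[-1,1]$. Hence $\mathcal O_j$ is open. By Baire's theorem, it suffices to prove that it is dense.

**Tilting.** Replacing $\nabla f$ by $\operatorname{sgn}(\nabla f)(|\nabla f|-\kappa)_+$ with small $\kappa>0$, we may assume that $\operatorname{argmin}f=I=[l_-,l_+]$ with $l_-<l_+$. For large $\bar s$, put
$$f^\pm(\xi)=f(\xi)\mp\xi/\Lambda(\bar s).$$
These functions belong to $\mathcal F$, tend to $f$ as $\bar s\to+\infty$, and satisfy
$$\operatorname{prox}_{\Lambda(s)f^\pm}(\xi)=\operatorname{prox}_{\Lambda(s)f}\big(\xi\pm e^{2(s-\bar s)}\big).$$

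Let $x^\pm$ and $x$ be the trajectories for $f^\pm$ and $f$. Apply Lemma 3 to $X=x^\pm-x$, $W=w^\pm-w$ and $U=X-\operatorname{prox}_{\Lambda f}x^\pm+\operatorname{prox}_{\Lambda f}x$. The forces are $\mathcal O(e^{2(s-\bar s)})$ and the initial differences are $\mathcal O(e^{-2\bar s})$. Using Gronwall's lemma on $[s_0,s_1]$ and (6) afterwards, we obtain
$$|x^\pm-x|+|w^\pm-w|\le Ce^{2(s-\bar s)}\qquad(s\ge s_0),\tag{20}$$
with $C$ independent of $\bar s$.

**The limit equation.** As $\Lambda\to+\infty$, $\operatorname{prox}_{\Lambda f}\to\operatorname{proj}_I$ locally uniformly. By (20) and the Arzelà–Ascoli theorem, along a sequence $\bar s\to+\infty$ the functions $x^\pm(\bar s+\cdot)$ converge locally uniformly on $\mathbb R$ to solutions $\xi^\pm$ of
$$\xi''+\gamma\xi'+k\big(\xi-\operatorname{proj}_I(\xi\pm e^{2\tau})\big)=0.\tag{21}$$
They satisfy $|\xi^+(\tau)-\xi^-(\tau)|\le Ce^{2\tau}$.

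Suppose that both stay in $I$. For large $\tau$, the nonpositive function $\xi^+-l_+$ then solves $\xi''+\gamma\xi'+k\xi=0$. Since $\gamma^2<4k$, every nonzero solution of this equation changes sign infinitely often. Thus $\xi^+=l_+$ for large $\tau$. The constant $l_+$ solves (21) with the plus sign on all of $\mathbb R$, so uniqueness gives $\xi^+\equiv l_+$. Likewise $\xi^-\equiv l_-$. This contradicts $|\xi^+-\xi^-|\to0$ as $\tau\to-\infty$.

Hence $\xi^\pm(\tau)\notin I$ for one of the signs and some $\tau$. For this choice,
$$f^\pm(x^\pm(\bar s+\tau))-\min f^\pm\longrightarrow f(\xi^\pm(\tau))-\min f>0,$$
and the same holds for the normalized trajectory. Since $\psi\to0$, eventually $f^\pm\in\mathcal O_j$. This proves density.

The claim for the residual follows from the boundedness of the trajectory and $f(x)-\min f\le|\nabla f(x)|\,|x-z|\le2|A_1(x)|\,|x-z|$, where $z\in S$. ∎

*Proof of the necessity in Theorem 1(i).* By part (ii), only the case $\lambda\gamma^2\ge4$, $r\le2$ remains. Let $\xi=(\xi_1,\xi_2)$ solve $\xi'=L\xi$ with $\xi(\sigma)=(0,1)$.

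We have $\|e^{\tau L_\infty}\|\le C(1+\tau)e^{-r\tau}$, and $\|L-L_\infty\|$ decays exponentially. Gronwall's lemma gives $\|\xi(s)\|\le C(1+s-\sigma)e^{-r(s-\sigma)}$ for $s\ge\sigma$, with $C$ independent of $\sigma$. The vector $(\gamma-r,1)$ is a left eigenvector of $L_\infty$ for $-r$. So the derivative of $e^{r(s-\sigma)}\big((\gamma-r)\xi_1+\xi_2\big)$ is bounded in modulus by $C(1+s-\sigma)\|L(s)-L_\infty\|$. For large $\sigma$ this function stays above $1/2$, that is,
$$\xi_1'+(\gamma-r+k_1)\xi_1\ge\tfrac12e^{-r(s-\sigma)}.$$
It follows that $\xi_1\ge ct^{-r}$ for large $t$.

A small positive multiple $x$ of $\xi_1$ satisfies $|x|\le\Lambda$ on $[s_0,+\infty)$. For $f=|\cdot|$ its proximal point is then $0$, so $x$ is a trajectory. It satisfies $f(\hat x(t))\ge ct^{-2}$ for large $t$. ∎

## 4 Optimality of the rates for $q<1$

We say that an exponent $\theta$ is *attained* for the residual if there are $T_j\to+\infty$, maximally monotone operators $A^j$ on separable Hilbert spaces, zeros $z^j$ and trajectories $x^j$ such that
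$$\|x^j(t_0)\|+\|w^j(t_0)\|+\|z^j\|\le C,\qquad\|A^j_1(\hat x^j(T_j))\|\ge cT_j^{-\theta}.$$
For the values we use the same definition, with $1$-Lipschitz continuous convex functions. By Lemma A.3, it suffices to show that the exponents in the table are attained.

In doing so we may increase $t_0$. This changes $m$ by $\mathcal O(e^{-\rho s})$, and the trajectories extend backwards with uniformly bounded data, by Gronwall's lemma.

We first construct motions that are locally almost uniform. Then we place a wall in their way.

**Lemma 6.** *There are sequences, indexed by times $\bar s\to+\infty$, of continuous affine monotone operators $A$, trajectories $x$, unit vectors $n$ and numbers $\nu,\omega>0$ with the following properties.*

*(a) For each fixed $h$, the functions $x,w,y$ are uniformly bounded on $[s_0,\bar s+h]$. Moreover, $\Lambda(\bar s)\operatorname{Lip}(A)\to0$ and $\|Az\|\le\omega(1+\|z\|)$ for all $z$.*

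*(b) The function $Y(\tau)=\langle n,y(\bar s+\tau)-y(\bar s)\rangle/\nu$ satisfies $-C|\tau|\le Y(\tau)\le0$ for $s_0-\bar s\le\tau\le0$, and $Y(\tau)\to\tau$ locally uniformly on $\mathbb R$.*

*Writing $\bar t$ for the original time corresponding to $\bar s$, one can arrange either of the following:*

*(I) $\mathcal H=\mathbb R$, $A\equiv-\omega$, $n=y(\bar s)=1$, $\nu\asymp1/\bar s$ and $\omega\asymp\bar t^{-\min(p,q+1)}$.*

*(II) If $p>q+1$ and $t_0$ is large: $\mathcal H$ is separable, $\nu\asymp\bar s^{-1/2}$ and $\omega\asymp\nu/\Lambda(\bar s)$.*

*Proof.* **Family (I).** Take $\phi$ from Lemma A.4, and put $\omega=1/(\phi+\Lambda)(\bar s)$ and $x=\omega\phi$. This is a trajectory for $A\equiv-\omega$, with $y=\omega(\phi+\Lambda)$. With $\nu=y'(\bar s)$, the claims follow from the asymptotics in Lemma A.4. For times before $\bar s/2$, the lower bound on $Y$ follows from the boundedness of $y$.

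**Family (II).** Regard $L^2((0,1);\mathbb C)$ as a real Hilbert space. Let $M$ be multiplication by $-i\xi$, a skew operator of norm $1$, and put $\mathbf e_\vartheta(\xi)=e^{i\vartheta\xi}$. For small $\kappa>0$ and large $s_*$, let
$$A=\omega M,\qquad\omega=\frac\kappa{\sqrt{s_*}\,\Lambda(s_*)},\qquad b(s)=\omega\Lambda(s).$$
Since $u=bMy$ and $\|y\|\le\|x\|$, we have $\|u\|\le b\|x\|$ and $\|u-bMx\|\le b^2\|x\|$.

Start from $x(s_0)=\mathbf e_0$ and $w(s_0)=0$. Then
$$w(s)=-\int_{s_0}^se^{-\int_\sigma^sg}\,(k_2u+\eta x)(\sigma)\,d\sigma.\tag{22}$$
As long as $s\le s_*$ and $\|x\|\le2$, this gives $\|w\|\le C(b+\eta)$. Put $\Psi=x+w/g$ and $\Theta(s)=\int_{s_0}^s(k_1+k_2/g)b$. By (4),
$$\Psi'=-\Theta'M\Psi+\mathcal O(b^2+\eta+s^{-2}).$$
The constants here do not depend on small $\kappa$, large $s_0$ or $s_*$. Since $M$ is skew,
$$\|\Psi-\mathbf e_\Theta\|\le C\Big(\kappa^2+\int_{s_0}^\infty(\eta+s^{-2})\,ds\Big).$$
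As $p>q+1$, the function $\eta$ is integrable. Fix $\kappa$ small and $s_0$ large. By continuation, $x$ and $y$ then stay within $1/20$ of $\mathbf e_\Theta$ on $[s_0,s_*]$.

Let $n=\mathbf e_{\Theta(s_*)}$ and $\vartheta=\Theta(s_*)-\Theta$. Then
$$\langle n,\mathbf e_\Theta\rangle=\frac{\sin\vartheta}\vartheta,\qquad\langle n,-M\mathbf e_\Theta\rangle=\frac1\vartheta\Big(\frac{\sin\vartheta}\vartheta-\cos\vartheta\Big).$$
Since $\vartheta(s_0)\asymp\sqrt{s_*}$ and $\vartheta(s_*)=0$, there is a first time $\bar s$ at which $\langle n,y\rangle$ reaches $1/2$. At this time $\frac{\sin\vartheta}\vartheta\in[0.45,0.55]$, so $\vartheta\in[\pi/2,\pi]$. Consequently $s_*-\bar s\asymp\sqrt{s_*}$ and
$$\langle n,-Mx(\bar s)\rangle\ge0.45/\pi-0.05>0.09.$$

Set $\nu=\frac k\gamma b(\bar s)\langle n,-Mx(\bar s)\rangle$. On $[\bar s/2,s_*]$ we have $\eta=o(b)$, and (4) and (8) give $\|x'\|+\|y'\|\le C\nu$. This, the boundedness of $y$ and the choice of $\bar s$ give the two bounds on $Y$. Finally, using (22), locally uniformly in $\tau$,
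$$u(\bar s+\tau)=b(\bar s)Mx(\bar s)+o(\nu),\qquad x'(\bar s+\tau)=-\tfrac k\gamma b(\bar s)Mx(\bar s)+o(\nu).$$
Since $y=x-u$, it follows that $Y(\tau)\to\tau$. ∎

For either family, let $\mathcal C=\{z:\langle n,z-y(\bar s)\rangle\le0\}$. Let $\tilde x$ be the trajectory for $A+N_{\mathcal C}$ with the same initial data, where $N_{\mathcal C}$ is the normal cone operator. By (b), $\tilde x=x$ up to time $\bar s$. Write $\tilde v=A\tilde y+\ell n$, where $\ell\ge0$, and $\ell=0$ unless $\tilde y\in\partial\mathcal C$. The effect of the wall is described by the solution of
$$K''+\gamma K'+kK=0,\qquad K(0)=-\lambda\gamma,\quad K'(0)=1.$$

**Lemma 7.** *Let $h>0$ be such that $K'>0$ on $[0,h)$. Put $z_1=(\tilde x/m)(\bar s+h)$ and $z_2=(x/m)(\bar s+h)$. Then $\tilde x,\tilde y$ are uniformly bounded up to time $\bar s+h$, and*
$$\frac{\langle n,z_1-y(\bar s)\rangle}\nu\to K(h),\qquad\frac{\langle n,z_2-y(\bar s)\rangle}\nu\to h-\lambda\gamma,\qquad\frac{\Lambda(\bar s)\ell(\bar s+\tau)}\nu\to K(\tau)+\lambda\gamma,$$
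*the last limit being uniform on $[0,h]$.*

*Proof.* The second limit follows from (17), (15), property (b) and dominated convergence.

Consider $D=(\tilde x-x)/\nu$ and $E=(\tilde y-y)/\nu$ as functions of $\tau=s-\bar s\in[0,h]$. Put $\tilde D=D-\Lambda(A\tilde y-Ay)/\nu$, so that $\|\tilde D-D\|=o(1)\|E\|$ by (a). The identity $\tilde y=\operatorname{proj}_{\mathcal C}(\tilde x-\Lambda A\tilde y)$ gives
$$\Lambda\ell/\nu=\big(Y+\langle n,\tilde D\rangle\big)_+,\qquad E=\tilde D-\big(Y+\langle n,\tilde D\rangle\big)_+n.$$
In particular, $\|E\|\le C(\|D\|+|Y|)$. By (14),
$$D(\tau)=\int_0^\tau G(\bar s+\tau,\bar s+\sigma)E(\sigma)\,d\sigma.$$
Gronwall's lemma shows first that $D$ and $E$ are bounded. It then shows that $\langle n,D\rangle$ converges uniformly to the unique solution $\xi$ of
$$\xi(\tau)=\int_0^\tau G_\infty(\tau-\sigma)\big(\xi(\sigma)-(\sigma+\xi(\sigma))_+\big)\,d\sigma.$$
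Equivalently, $\xi''+\gamma\xi'+k(\tau+\xi)_+=0$ with $\xi(0)=\xi'(0)=0$. Since $K+\lambda\gamma\ge0$ on $[0,h]$, the solution is $\xi=K+\lambda\gamma-\tau$. This gives the other two limits. ∎

*Proof of the optimality in Theorem 2.* **The exponent $\min(p,q+1)$.** Up to time $\bar s$, family (I) is also a trajectory for $f(\xi)=\omega|\xi-3|$, and $\hat x(\bar s)\to1$. For large $\bar s$, both the value and the residual at this point are at least $\omega$. So $\min(p,q+1)$ is attained for both quantities, for every $\lambda$.

**Case $\lambda\alpha^2<4$.** Here $K'$ has a first positive zero $h$. Then $K''(h)<0$, so $K(h)=-K''(h)/k>0$. By Lemma 7, $\operatorname{dist}(z_1,\mathcal C)\ge c\nu$.

Add to $A+N_{\mathcal C}$ the normal cone of a fixed large ball. This leaves the trajectory unchanged up to time $\bar s+h$, and by Lemma A.2 it provides a zero of bounded norm. The resolvent takes values in $\mathcal C$, so the residual at $z_1$ is at least $c\nu$. Family (I) therefore attains the exponent $1-q$, and family (II) attains $(1-q)/2$.

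In family (I) we have $\ell\to0$. Hence, up to time $\bar s+h$, $\tilde x$ is also a trajectory for
$$f(\xi)=\max\big(\omega(1-\xi),\,\xi-1\big).$$
Since $f(z_1)\ge c\nu$, the exponent $1-q$ is attained for the values too. This settles the first column.

**Case $\lambda\alpha^2\ge4$.** It remains to attain, for the residual, the exponent $1$ when $1<p<q+1$ and the exponent $(1+q)/2$ when $p>q+1$. We use family (I) and family (II), respectively.

Now $K''=-G_\infty<0$ on $(0,+\infty)$. As $K$ and $K'$ tend to zero, $K<0<K'$ everywhere. Take $h=\lambda\gamma+2$ and write $\bar\Lambda=\Lambda(\bar s)$. In $\mathcal H\times\mathcal H\times\mathbb R$, the pairs
$$\big((\tilde y(s),y(s),0),\ (\tilde v(s),v(s),0)\big),\qquad s_0\le s\le\bar s+h,\tag{23}$$
form a monotone set. For a small constant $\kappa_0>0$, we add the pair
$$\mathbf z=(z_1,z_2,-\zeta),\qquad\mathbf z^*=\Big(Az_1,\ Az_2+\frac{\kappa_0\nu}{\bar\Lambda}n,\ \zeta\Big),\qquad\zeta=\nu\sqrt{\frac{\kappa_0}{2\bar\Lambda}}.$$
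Since $A$ is monotone, its monotonicity product with (23) at $s=\bar s+\tau$ is at least
$$\ell(s)\langle n,y(\bar s)-z_1\rangle+\frac{\kappa_0\nu}{\bar\Lambda}\langle n,z_2-y(s)\rangle-\zeta^2.$$
Multiply this expression by $\bar\Lambda/\nu^2$. For $\tau\le0$ the result is at least $\kappa_0(\frac32+o(1))$, because $\ell=0$ and $Y\le0$. On $[0,h]$, by Lemma 7, it converges uniformly to
$$\big(K(\tau)+\lambda\gamma\big)|K(h)|+\kappa_0\big(\tfrac32-\tau\big).$$
This function is positive on $[0,1]$, and also on $[1,h]$ if $\kappa_0$ is small. So the enlarged set is monotone for large $\bar s$.

By Lemma A.2, it is contained in the graph of a maximally monotone operator $\mathbf A$ with a zero of bounded norm. By (23), $(\tilde x,x,0)$ is a trajectory for $\mathbf A$ up to time $\bar s+h$. Since $\mathbf A_1(\mathbf z+\mathbf z^*)=\mathbf z^*$ and $\mathbf A_1$ is nonexpansive,
$$\|\mathbf A_1(z_1,z_2,0)\|\ge\zeta-C(\omega+\nu/\bar\Lambda).$$
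In both cases $\omega+\nu/\bar\Lambda=o(\zeta)$. Moreover, $\zeta\asymp\bar t^{-1}$ for family (I) and $\zeta\asymp\bar t^{-(1+q)/2}$ for family (II). This settles the second column.

**The trajectory without normalization.** If $p-2q>\theta$, then by (16) the examples above work for $x$ as well. If $p-2q\le\theta$, take $f(\xi)=|\xi-c|$, with $c>0$ so small that $c|m-1|\le\Lambda$ at all times. Then $x=cm$ is a trajectory with $y\equiv c$. For large $t$, both its value and its residual equal $c|1-m|\sim ca\lambda t^{2q-p}$. ∎

## 5 Nonsmooth convex optimization

For suitable initial data, the averaging in Lemma 5 is exact. The normalized trajectory then stays feasible, and the Lipschitz continuity of $f$ is not needed.

**Theorem 8.** *In addition to the general assumption, suppose that one of the following holds:*

- *$\lambda\gamma^2>4$ and $t_0$ is large enough, depending only on the parameters;*
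- *$q=1$, $\beta=a=0$ and $\lambda\gamma^2\ge4$.*

*Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with a minimizer. Let $x$ be a trajectory with $x(t_0)\in\operatorname{dom}f$ and $\dot x(t_0)=-\beta\nabla f_{\lambda(t_0)}(x(t_0))$. Then:*

*(i) (feasibility) $m(t)>0$ and $\hat x(t)\in\operatorname{dom}f$ for all $t\ge t_0$;*

*(ii) (rates for the values) $f(\hat x(t))-\min f$ is $\mathcal O(t^{-\min(p,q+1)})$ if $q<1$, and $o(t^{-2})$ if $q=1$ and (3) holds.*

*Proof.* Under either hypothesis, $\Delta\ge0$ and $k_2\ge0$ on $[s_0,+\infty)$. So (18) preserves the cone $\{\xi_1\ge0,\ P\ge0\}$, which gives $\Phi_{11}(s,s_0)>0$ and $G\ge0$. Since $w(s_0)=0$, (14) and Jensen's inequality yield $m>0$ and
$$m(s)\big(f(\hat x(s))-\min f\big)\le\Phi_{11}(s,s_0)\big(f(x(s_0))-\min f\big)+\int_{s_0}^sG(s,\sigma)\big(f(y(\sigma))-\min f\big)\,d\sigma.$$
The function $f(y)=f_\Lambda(x)-\|u\|^2/(2\Lambda)$ is finite and continuous, which proves (i). Statement (ii) follows from (13) and Proposition 4, using $f(y)-\min f\le C\|v\|$ and $\rho\in(2,r)$ when $q=1$. ∎

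## A Appendix

We collect the auxiliary results used above.

**Lemma A.1.** *Let $A$ be maximally monotone. Let $y,v$ be bounded continuous functions on an interval with $v\in Ay$, and let $\bar y,\bar v$ be their means with respect to a probability measure $\mu$. Then*
$$\|A_1(\bar y)\|^2\le\|\bar v\|^2+2\int\langle v-\bar v,y-\bar y\rangle\,d\mu.$$

*Proof.* The vector $\zeta=A_1(\bar y)$ belongs to $A(\bar y-\zeta)$. Integrating $\langle v-\zeta,y-\bar y+\zeta\rangle\ge0$ gives $\|\zeta\|^2\le\langle\bar v,\zeta\rangle+\int\langle v-\bar v,y-\bar y\rangle\,d\mu$. Now apply Young's inequality. ∎

**Lemma A.2.** *Let $\Gamma\subseteq\mathcal H\times\mathcal H$ be a nonempty monotone set whose first components lie in the interior of a closed ball $B$. For every maximally monotone extension $A$ of $\Gamma$, the operator $A+N_B$ is maximally monotone, contains $\Gamma$ in its graph and has a zero in $B$.*

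*Proof.* The sum is maximally monotone by Rockafellar's theorem, because $\operatorname{dom}A$ meets the interior of $B$. A maximally monotone operator with bounded domain is surjective. See [6] for both results. ∎

**Lemma A.3.** *If $\theta$ is attained in the sense of Section 4, then for every $\psi$ there is a single example on $\ell^2$ for which the corresponding quantity is not $\mathcal O(\psi(t)t^{-\theta})$. For the values, the function can be chosen Lipschitz continuous. The same applies with $x$ in place of $\hat x$.*

*Proof.* Pass to a subsequence with $\psi(T_j)\le8^{-j}$, and put $c_j=2^{-j}$. Replace $A^j$ by $c_jA^j(\cdot/c_j)$, which multiplies zeros, trajectories and residuals by $c_j$. The product of these operators is maximally monotone on the Hilbert direct sum, which is isometric to $\ell^2$. It has the zero $(c_jz^j)_j$. Its resolvents act componentwise, so $(c_jx^j)_j$ is a trajectory. The residual at time $T_j$ is at least $c\,2^{-j}T_j^{-\theta}$.

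For the values, take $f(\xi)=\sum_jc_j^2\big(f^j(\xi_j/c_j)-\min f^j\big)$. The $j$-th term is nonnegative and $c_j$-Lipschitz continuous, so $f$ is Lipschitz continuous with minimum $0$. Its proximal map acts componentwise, and the value at time $T_j$ is at least $c\,4^{-j}T_j^{-\theta}$. ∎

**Lemma A.4.** *Let $q<1$ and $\theta=\min(p,q+1)$, and let $\phi$ solve $\ddot\phi+\alpha t^{-q}\dot\phi+\epsilon(t)\phi=1$. There is $c_0>0$ such that*
$$\phi+\Lambda\sim c_0t^\theta,\qquad(\phi+\Lambda)'\sim\frac{\theta c_0t^\theta}{(1-q)s}.$$

*Proof.* Since $\theta>2q$, the term $\Lambda$ is negligible. Choose $c_0>0$ such that the left-hand side of the equation, evaluated at $c_0t^\theta$, tends to $1$. For some $\kappa\in(0,2q)$, the function $\chi=\phi-c_0t^\theta$ then satisfies
$$\chi''+g\chi'+\eta\chi=F,\qquad F=\mathcal O(t^{2q-\kappa}),\quad F'=\mathcal O(t^{2q-\kappa}/s).$$

Lemma 3 with $U=0$ gives $(\sqrt Q)'\le(Cs^{-2}-c\eta)\sqrt Q+C|F|$. Hence a right-hand side of order $s^j$, with $j>-1$, produces a solution that is $\mathcal O(s^j\min(s,1/\eta))$ together with its derivative. Here $\min(s,1/\eta)\asymp t^{\theta-2q}$, so $|\chi|+|\chi'|=\mathcal O(t^{\theta-\kappa})$.

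The function $\chi'$ solves the same equation with right-hand side $F'-g'\chi'-\eta'\chi=\mathcal O(t^{2q-\kappa}/s)$. A second application gives $\chi'=\mathcal O(t^{\theta-\kappa}/s)$. ∎
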